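\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\rd}{\rho^\dagger}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Sampling Dependence of Block Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

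\begin{document}
\maketitle

\begin{abstract}
Block policy mirror descent (BPMD) solves a regularized Markov decision process by updating the policy at one sampled state per iteration. Lan, Li and Zhao proved that its expected optimality gap converges linearly with factor $1-(1-\gamma)\rd$, where $\gamma$ is the discount factor and $\rd$ is the least sampling probability of a state visited by the optimal policy. We remove the discount factor from this rate. With large enough stepsizes, and after a burn-in, the same method converges with a factor arbitrarily close to $1-\rd$. This holds for every convex regularizer, provided the optimal policy is unique or all states are sampled, and no method that updates only the sampled state has a better factor. The burn-in and the global rate are governed by a traversal time $\cT$, the discounted sum of inverse sampling probabilities along an optimal trajectory. It never exceeds $1/((1-\gamma)\rd)$ and can be smaller by a factor of order $1/(1-\gamma)$. We give lower bounds showing that this dependence on $\cT$ is optimal for methods that never fall behind their initial policy. Finally, when the optimal stationary distribution has a polynomial tail, sampling by rank improves the known instance-dependent bound by a power of the horizon, and is optimal up to logarithmic factors among all prescribed schedules.
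\end{abstract}

\section{Introduction}

Let $\cS$ and $\cA$ be the finite state and action spaces of a Markov decision process (MDP), with $|\cA|\ge2$, transition kernel $\cP$, cost $c$ and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ for the horizon. A policy $\pi$ assigns to each state $s$ a point $\pi(s)$ of the probability simplex $\Delta_\cA$. Each state carries a continuous regularizer $h_s:\Delta_\cA\to\mathbb R$ such that $h_s(p)-\mu\sum_ap_a\log p_a$ is convex, for a common $\mu\ge0$. The regularizer is called strongly convex when $\mu>0$, and $h\equiv0$ gives an ordinary MDP. The value functions of $\pi$ are determined by
\[
V^\pi(s)=\ip{Q^\pi(s,\cdot)}{\pi(s)},\qquad
Q^\pi(s,a)=c(s,a)+h_s(\pi(s))+\gamma\sum_{s'}\cP(s'|s,a)V^\pi(s').
\]
Fix a policy $\pi^*$ that minimizes $V^\pi$ at all states. Let $V^*$ be its value, $P^*$ its state transition matrix, and $\nu^*$ a stationary distribution of $P^*$. Following \cite{LLZ}, we measure progress by $f(\pi)=\EE_{s\sim\nu^*}V^\pi(s)$, although most of our bounds hold state by state.

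The block policy mirror descent (BPMD) method of Lan, Li and Zhao \cite{LLZ} samples one state per iteration and takes a mirror step there. Their main theorem, for a fixed sampling distribution $\rho$ and suitable stepsizes, is
\begin{equation}\label{eq:old}
\EE[f(\pi_k)-f(\pi^*)]=\cO\big((1-(1-\gamma)\rd)^k\big),\qquad \rd=\min\{\rho(s):\nu^*(s)>0\}.
\end{equation}
The resulting iteration complexity is the product of $H$, $1/\rd$ and $\log(1/\epsilon)$. We show that BPMD can be much faster than this product suggests, and identify what should replace it.

\medskip
{\bf Related Literature.}
Policy mirror descent with batch updates converges linearly \cite{Lan,Xiao,Zhan}. Johnson, Pike-Burke and Rebeschini \cite{JPR} obtained the factor $\gamma$ in the sup norm and used a chain of states to show that it is optimal over an initial range of iterations. Near the optimum, batch methods are faster. This reflects the equivalence of policy iteration and Newton's method \cite{PB}, and local quadratic, superlinear or discount-free rates appear in \cite{Cen,HPMD,Newton,LLW}. Recent work treats convergence of the policies themselves \cite{LW} and the average-reward criterion \cite{AE}. These results concern batch updates.

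Single-state updates are classical in dynamic programming \cite{BT}. The usual analysis waits until every state has been updated and then applies one contraction. Under random sampling, it multiplies the horizon by the inverse of the least sampling probability, as in Tian, Young and Sutton \cite{TYS}. Comparison with a linear recursion driven by an optimal policy is used there, and in the analysis of Q-learning by Lee, Hu and He \cite{LHH}. For BPMD, the best bounds we know are \eqref{eq:old} and its truncated version in \cite[Section 3]{LLZ}. The local batch results do not by themselves improve \eqref{eq:old}. The expected error includes the runs that reach the local region late, and \eqref{eq:old} bounds the probability of such runs only at the slow rate.

Our arguments borrow two further ideas. The Bellman--Ford algorithm finds a shortest path once its relaxation sequence contains that path as a subsequence, and Eppstein \cite{Epp} bases lower bounds on this criterion. We use an analogue for mirror steps, together with a cyclic relative of the chain in \cite{JPR}. Sampling by rank, which appears in Section \ref{sec:inst}, is familiar from prioritized replay \cite{Schaul}.

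\medskip
{\bf Main Contributions.}
First, we improve \eqref{eq:old} without changing the method. The global complexity is $\cO(\cT\log(1/\epsilon))$, where the traversal time
\[
\cT=\max_{s:\,\nu^*(s)>0}\ \EE\Big[\sum_{t\ge0}\frac{\gamma^t}{\rho(X_t)}\ \Big|\ X_0=s,\ X_{t+1}\sim P^*(X_t,\cdot)\Big]
\]
lies between $1/\rd$ and $H/\rd$ (Theorem \ref{thm:global}). Our main result is that, after a burn-in of $\cT$ times a logarithm independent of $\epsilon$, the convergence factor can be made arbitrarily close to $1-\rd$ (Theorems \ref{thm:unique} and \ref{thm:ties}). For strongly convex regularizers and a constant stepsize, the complexity thus falls from
\[
\frac{H}{\rd}\log\frac1\epsilon\qquad\text{to}\qquad
\cT\log\frac{H}{\mu\rd}+\frac1{\rd}\log\frac1\epsilon .
\]
This is a gain even for uniform sampling. The sampling distributions may depend on the past, and the stepsizes need not track them.

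Second, we prove matching lower bounds. The factor $1-\rd$ is a limit for all single-state methods. For every $\rho$ with large enough support, some MDP requires $\Omega(\cT\log(1/\epsilon))$ iterations of BPMD, whatever its stepsizes (Theorem \ref{thm:lower}). For uniform sampling, both terms of the strongly convex bound are needed on a single instance.

Third, we settle the complexity under a polynomial tail $\nu^*(i)=\cO(i^{-q})$, the main example of instance-dependent acceleration in \cite{LLZ}. For relative accuracy $\delta$, sampling state $i$ with probability proportional to $1/i$ takes
$\tilde\cO(\delta^{-1/(q-1)}H^{\max\{1,1/(q-1)\}})$ iterations. The earlier bound has exponent $1+1/(q-1)$ on $H$. For small $\delta$, no prescribed schedule does better than ours, apart from logarithms (Corollary \ref{cor:poly} and Theorem \ref{thm:polylower}).

All results assume exact policy evaluation, as does \eqref{eq:old}. Except for Proposition \ref{prop:unsampled}, the lower bounds concern methods whose values never get worse than the initial ones. They assume that the sampling is fixed in advance, and some use a number of actions polynomial in $H$ and $1/\epsilon$. They are not lower bounds on the cost of solving an MDP by other means.

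Section \ref{sec:upper} contains the convergence analysis, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:inst} the results on instance-dependent sampling.

\medskip
{\bf Notation and Terminology.}
Let $D(p,p')=\sum_ap_a\log(p_a/p'_a)$. For iterates $\pi_k$, put $e_k=V^{\pi_k}-V^*\ge0$ and $\xi_k(s)_a=\gamma\sum_{s'}\cP(s'|s,a)e_k(s')$. The one-step loss of $p\in\Delta_\cA$ at state $s$ is
\[
\Gamma_s(p)=\sum_ap_a\Big[c(s,a)+\gamma\sum_{s'}\cP(s'|s,a)V^*(s')\Big]+h_s(p)-V^*(s).
\]
The Bellman equations give $\Gamma_s\ge0$, $\Gamma_s(\pi^*(s))=0$, and
\begin{equation}\label{eq:bellman}
e_k(s)=\Gamma_s(\pi_k(s))+\ip{\xi_k(s)}{\pi_k(s)}.
\end{equation}
When $h\equiv0$, the action gap $g$ is the least positive value of $Q^{\pi^*}(s,a)-V^*(s)$. A set $\cC\subseteq\cS$ is \emph{closed} if $P^*(s,\cC)=1$ for all $s\in\cC$. Both $\cS$ and $\mathrm{supp}(\nu^*)$ are closed. Vector inequalities are entrywise, and subsequences need not be contiguous.

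\section{Convergence of Block Policy Mirror Descent}\label{sec:upper}

We first bound the error along an arbitrary sequence of sampled states. This pathwise bound yields the global rate. It also shows that a long delay in approaching the optimum is very unlikely, which is what allows us to remove the discount factor from the expected rate.

\subsection{BPMD and its Pathwise Convergence Properties}

Algorithm \ref{alg} is the method of \cite{LLZ}. The distribution $\rho_k$ may depend on the past, and $\eta_k$ may also depend on $s_k$.

\begin{algorithm}[ht]
\caption{Block policy mirror descent \cite{LLZ}}\label{alg}
\begin{algorithmic}
\STATE Let $\pi_0$ be the uniform policy.
\FOR{$k=0,1,\dots$}
\STATE Draw $s_k\sim\rho_k$. Keep $\pi_{k+1}(s)=\pi_k(s)$ for $s\ne s_k$, and set
\[
\pi_{k+1}(s_k)=\operatorname*{argmin}_{p\in\Delta_\cA}\ \eta_k\big[\ip{Q^{\pi_k}(s_k,\cdot)}{p}+h_{s_k}(p)\big]+D(p,\pi_k(s_k)).
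\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Stepsize Ratio]
Fix $b>0$. Let $b_0(s)=b$, $b_{k+1}(s_k)=\eta_k^{-1}+\mu$, and $b_{k+1}(s)=b_k(s)$ for $s\ne s_k$. The stepsizes have ratio $\alpha\in(0,1]$ if $\eta_k^{-1}\le\alpha\, b_k(s_k)$ for all $k$. We then write
\[
\beta=1-\alpha,\qquad B=\|e_0\|_\infty+b\log|\cA|.
\]
\end{definition}

A constant stepsize $\eta$ has ratio $1/(1+\eta\mu)$, with $b=\eta^{-1}+\mu$. For any $\mu\ge0$, the rule $\eta_k=\eta_0\alpha^{-k}$ has ratio $\alpha$, with $b=1/(\alpha\eta_0)$. So does the milder rule $\eta_k=\eta_0\alpha^{-n_k}$, where $n_k$ counts the earlier updates of $s_k$. Stepsizes with a given ratio also have every larger ratio.

Throughout this section the stepsizes have ratio $\alpha$, and $\alpha<1$ except in Proposition \ref{prop:small}. Set
\[
y_k(s,p)=b_k(s)D(p,\pi_k(s)),\qquad y_k(s)=y_k(s,\pi^*(s)).
\]
Since $\pi_0$ is uniform, $y_0(s,p)\le b\log|\cA|$. The first lemma restates the one-step estimates of \cite[Section 2.1]{LLZ} in this notation.

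\begin{lemma}\label{lem:step}
For any $\alpha\le1$ we have $e_{k+1}\le e_k$. Moreover, with $s=s_k$ and $p^+=\pi_{k+1}(s)$, every $p\in\Delta_\cA$ satisfies
\begin{equation}\label{eq:three}
\Gamma_s(p^+)+\ip{\xi_k(s)}{p^+}+y_{k+1}(s,p)\le\Gamma_s(p)+\ip{\xi_k(s)}{p}+\alpha y_k(s,p).
\end{equation}
In particular,
\begin{equation}\label{eq:step}
e_{k+1}(s)+y_{k+1}(s)\le\gamma(P^*e_k)(s)+\alpha y_k(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $F(p)=\ip{Q^{\pi_k}(s,\cdot)}{p}+h_s(p)$. The three-point inequality of \cite{LLZ} states that
\[
\eta_k[F(p^+)-F(p)]+D(p^+,\pi_k(s))\le D(p,\pi_k(s))-(1+\eta_k\mu)D(p,p^+).
\]
The function $F$ differs from $\Gamma_s+\ip{\xi_k(s)}{\cdot}$ by a constant, so division by $\eta_k$ gives \eqref{eq:three}. The choice $p=\pi_k(s)$ gives $F(p^+)\le F(\pi_k(s))$. Hence the Bellman operator of $\pi_{k+1}$ does not increase $V^{\pi_k}$, and iterating it yields $V^{\pi_{k+1}}\le V^{\pi_k}$. For \eqref{eq:step}, take $p=\pi^*(s)$ in \eqref{eq:three}, and use \eqref{eq:bellman} with $\xi_{k+1}\le\xi_k$.
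\end{proof}

We solve the recursion \eqref{eq:step} by an auxiliary experiment. Under $\PP_s$, let $X_0=s,X_1,\dots$ be the Markov chain with matrix $P^*$, let $\tau\in\{0,1,\dots\}$ satisfy $\PP_s(\tau\ge t)=\gamma^t$, and \emph{mark} each iteration with probability $\beta$. The chain, $\tau$ and the marks are mutually independent. They are also independent of the $\sigma$-algebra $\cF$ generated by the whole run of BPMD. Let $T$ be the least $k$ such that the reversed path $(X_\tau,\dots,X_0)$ is a subsequence of the marked terms of $(s_0,\dots,s_{k-1})$, with $T=\infty$ if there is none.

\begin{lemma}\label{lem:path}
For all $s$ and $k$, we have $e_k(s)\le B\,\PP_s(T>k\mid\cF)$.
\end{lemma}

\begin{proof}
Let $u_k(s)=\PP_s(T>k\mid\cF)$, so that $u_0\equiv1$. The reversed path ends with $s$. Iteration $k$ can therefore help only if $s_k=s$ and the iteration is marked. In that case it supplies the last letter, and it remains to find $(X_\tau,\dots,X_1)$ among the earlier marked terms. This shorter word is empty with probability $1-\gamma$. Otherwise it is distributed as a reversed path started from $X_1$. Thus
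\[
u_{k+1}(s_k)=\alpha u_k(s_k)+\beta\gamma(P^*u_k)(s_k),\qquad u_{k+1}(s)=u_k(s)\quad(s\ne s_k).
\]
Now let $v_k=e_k+\beta y_k$. Adding $\beta$ times \eqref{eq:step} to $\alpha$ times $e_{k+1}(s_k)\le e_k(s_k)$, and using $e_k\le v_k$, gives
\[
v_{k+1}(s_k)\le\alpha v_k(s_k)+\beta\gamma(P^*v_k)(s_k).
\]
At the other states, $v_{k+1}\le v_k$. Since $v_0\le B$, induction gives $e_k\le v_k\le Bu_k$.
\end{proof}

The error is therefore controlled by the time the sampler needs to traverse an optimal trajectory backwards. The next definition measures this time.

\begin{definition}[Floor and Traversal Time]
A vector $\rho\ge0$ is a floor of the sampling scheme if $\rho_k\ge\rho$ almost surely for all $k$. If $\rho$ is positive on a closed set $\cC$, put
\[
\rd=\min_{s\in\cC}\rho(s),\qquad W=\sum_{t=0}^\tau\frac1{\rho(X_t)},\qquad \cT(s)=\EE_sW,\qquad \cT=\max_{s\in\cC}\cT(s).
\]
\end{definition}

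A static sampling distribution is its own floor, and $\cC=\mathrm{supp}(\nu^*)$ gives the quantities in the introduction. Since $\EE[\tau+1]=H$, we always have $|\cC|\le1/\rd\le\cT\le H/\rd$. For the rest of this section we fix such a pair $(\rho,\cC)$, and we write $\cE_k=\max_{s\in\cC}e_k(s)$. If $\cC\supseteq\mathrm{supp}(\nu^*)$, then $f(\pi_k)-f(\pi^*)\le\cE_k$.

\begin{lemma}\label{lem:wait}
(a) For any floor $\rho$, positive or not, $T$ is stochastically dominated, given $(X,\tau)$, by $\sum_{t=0}^\tau G_t$. Here the $G_t\ge1$ are independent geometric variables with success probabilities $\beta\rho(X_t)$, and $G_t=\infty$ if $\rho(X_t)=0$.

(b) If $s\in\cC$, $\theta\in(0,1)$ and $0\le\lambda\le(1-\theta)\beta\rd$, then
\[
\PP_s(T>k\mid X,\tau)\le(1-\lambda)^k\exp\big(\lambda W/(\theta\beta)\big).
\]

(c) If $s\in\cC$, then $\EE_s\exp(W/(2\cT))\le2$.
\end{lemma}

\begin{proof}
(a) Keep a marked term $s_k$ with probability $\rho(s_k)/\rho_k(s_k)$, and replace all other terms by blanks. Given the past and $(X,\tau)$, the new term equals $s$ with probability exactly $\beta\rho(s)$. The new sequence is therefore i.i.d.\ and independent of $(X,\tau)$. Matching the reversed path in it from left to right takes a time distributed as $\sum_tG_t$. This time is at least $T$.

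(b) A geometric variable $G$ with success probability $p\ge\beta\rd$ satisfies
\[
\EE(1-\lambda)^{-G}=1+\frac{\lambda}{p-\lambda}\le\exp\frac{\lambda}{\theta p}.
\]
Multiply over $t$, and apply (a) and Markov's inequality.

(c) This is Khas'minskii's argument \cite{Kh}. On $\cC$, let $R=\mathrm{diag}(\rho)$ and $\mathsf N=(I-\gamma P^*)^{-1}R^{-1}$. The matrix $\mathsf N$ is nonnegative with row sums $\cT(s)$. By the Markov property,
\[
\EE_sW^j\le j!\ \EE_s\sum_{t_1\le\dots\le t_j\le\tau}\ \prod_{i=1}^j\frac1{\rho(X_{t_i})}=j!\,(\mathsf N^j\one)(s)\le j!\,\cT^j .
\]
Summing the exponential series proves the claim.
\end{proof}

\subsection{Global Convergence}

The two preceding lemmas already replace $H/\rd$ by $\cT$.

\begin{theorem}[$\mu\ge0$, global rate]\label{thm:global}
For all $s\in\cC$ and $k\ge0$,
\[
\EE\,e_k(s)\le2B\Big(1-\frac{\beta}{4\cT}\Big)^k .
\]
\end{theorem}

\begin{proof}
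Apply Lemma \ref{lem:wait}(b) with $\theta=1/2$ and $\lambda=\beta/(4\cT)$, which is allowed since $\cT\ge1/\rd$. Average over the path by part (c), and use Lemma \ref{lem:path}.
\end{proof}

To see the size of the gain, take $\cC=\mathrm{supp}(\nu^*)$ and let $t^*=\max_{s\in\cC}\sum_{t\ge0}\|(P^*)^t(s,\cdot)-\nu^*\|_{\mathrm{TV}}$. Comparing the law of $X_t$ with $\nu^*$ gives
\[
\cT\le H\,\EE_{\nu^*}[1/\rho]+t^*/\rd .
\]
If the optimal chain mixes quickly, the horizon thus multiplies only an average of $1/\rho$. For example, sampling from $\nu^*$ gives $\cT\le H|\cC|+t^*/\rd$, in place of $H/\rd$.

Theorem \ref{thm:global} is meant for ratios bounded away from one, such as $\alpha=1/2$. Under static sampling, the following variant handles smaller stepsizes.

\begin{proposition}[Static sampling, any ratio]\label{prop:small}
Let $\rho_k=\rho$ for all $k$, and let $\alpha\le1$. Then for $s\in\cC$,
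\[
\EE\,e_k(s)\le\frac{B\,\cT(s)}{k+1}\qquad\text{and}\qquad
\EE\,e_k(s)\le2B\Big(1-\min\Big\{\beta\rd,\frac1{2\cT}\Big\}\Big)^{k}.
\]
\end{proposition}

\begin{proof}
On $\cC$, let $\bar e_k=\EE e_k$ and $z_k=\EE[e_k+y_k]$, and let $R,\mathsf N$ be as in Lemma \ref{lem:wait}. For $0\le\lambda\le\min\{\beta\rd,1/(2\cT)\}$, Lemma \ref{lem:step} gives
\[
z_{j+1}\le z_j-R(I-\gamma P^*)\bar e_j-\beta R\,\EE y_j\le(1-\lambda)z_j-[R(I-\gamma P^*)-\lambda I]\bar e_j .
\]
Divide by $(1-\lambda)^{j+1}$, sum over $j\le k$, and apply $\mathsf N$. The vector $v=\sum_{j\le k}(1-\lambda)^{-j-1}\bar e_j$ then satisfies $v\le\mathsf N(B\one+\lambda v)$. As $\bar e_j$ is nonincreasing in $j$, the choice $\lambda=0$ proves the first bound. For the largest allowed $\lambda$ we get $\|v\|_\infty\le2\cT B$, so $[(1-\lambda)^{-k-1}-1]\bar e_k\le\lambda v\le B$. Adding $\bar e_k\le B$ proves the second.
\end{proof}

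In particular, for $\mu=0$ and any constant stepsize, $\EE[f(\pi_k)-f(\pi^*)]\le BH\,\EE_{\nu^*}[1/\rho]/(k+1)$. The sublinear bound of \cite{LLZ} has $1/\rd$ in place of this average, with the initial gap measured by $f$.

\subsection{Convergence at a Discount-free Rate}

Fix $\theta\in(0,1)$ and a radius $r\in(0,B]$, and set
\begin{equation}\label{eq:param}
\lambda=(1-\theta)\beta\rd,\qquad \kappa=\frac{\theta\beta\rd}{4H},\qquad k_0=\frac{2\cT}{\theta\beta}\log\frac{4B}{r}.
\end{equation}
We first show that the runs which have not reached radius $r$ contribute an error that decays at rate $\lambda$. The point is that slow trajectories have small total weight on \emph{every} run, so they can be discarded before taking expectations.

\begin{lemma}\label{lem:entry}
For all $k\ge0$, we have $\EE\big[\cE_k\one_{\{\cE_k>r\}}\big]\le2|\cC|B(1-\lambda)^{k-k_0}$.
\end{lemma}

\begin{proof}
Let $x=\theta\beta k_0=2\cT\log(4B/r)$. For $s\in\cC$, Lemma \ref{lem:wait}(c) gives $\PP_s(W>x)\le r/(2B)$. Since $W$ is independent of $\cF$, Lemma \ref{lem:path} implies
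\[
e_k(s)\le r/2+B\,\PP_s(T>k,\ W\le x\mid\cF).
\]
By Lemma \ref{lem:wait}(b), the last conditional probability has expectation at most $(1-\lambda)^ke^{\lambda k_0}\le(1-\lambda)^{k-k_0}$. To conclude, use $\cE_k\one_{\{\cE_k>r\}}\le2\sum_{s\in\cC}(e_k(s)-r/2)_+$.
\end{proof}

Inside the radius, we use a potential that contracts at each update by a factor independent of $\gamma$. The next lemma joins the two regimes.

\begin{lemma}\label{lem:transfer}
Suppose that $Z_k(s)\ge0$, for $s\in\cC$, are determined before $s_k$ is drawn and satisfy
\begin{enumerate}
\item[(i)] $Z_0\le B$ and $\cE_k\le2H\max_{s\in\cC}Z_k(s)$;
\item[(ii)] $Z_{k+1}(s)\le Z_k(s)$ for $s\ne s_k$;
\item[(iii)] $Z_{k+1}(s_k)\le\alpha Z_k(s_k)+\kappa\cE_k+\cE_k\one_{\{\cE_k>r\}}$ whenever $s_k\in\cC$.
\end{enumerate}
Then for all $k\ge0$,
\begin{equation}\label{eq:main}
\EE\max_{s\in\cC}\big[V^{\pi_k}(s)-V^*(s)\big]\le\frac{4|\cC|B}{\kappa}\,\big(1-(1-\theta)(1-\alpha)\rd\big)^{k-k_0}.
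\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi_k=\EE\sum_{s\in\cC}Z_k(s)$. Given the past, each state of $\cC$ is drawn with probability at least $\rd$. Hence (i)--(iii) and Lemma \ref{lem:entry} give
\[
\Psi_{k+1}\le(1-\lambda')\Psi_k+2|\cC|B(1-\lambda)^{k-k_0},\qquad \lambda'=\beta\rd-2H\kappa=\lambda+2H\kappa .
\]
We have $\sum_{j<k}(1-\lambda')^{k-1-j}(1-\lambda)^j\le(1-\lambda)^k/(2H\kappa)$. Since $\Psi_0\le|\cC|B$ and $H\kappa\le1$, it follows that
\[
\Psi_k\le\frac{2|\cC|B}{H\kappa}(1-\lambda)^{k-k_0}.
\]
Finally, $\EE\cE_k\le2H\Psi_k$ by (i).
\end{proof}

\subsubsection{Strongly Convex Regularizers and Unique Optima}

We now construct the potential when the optimal policy is unique on $\cC$. States outside $\cC$ need not be sampled at all.

\begin{theorem}[Unique optimum, discount-free rate]\label{thm:unique}
Suppose $\pi^*(s)$ is the only minimizer of $\Gamma_s$ for each $s\in\cC$, as is the case when $\mu>0$. Then there is $r\in(0,B]$ such that
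\begin{equation}\label{eq:radius}
\Gamma_s(p)\ge r\|p-\pi^*(s)\|_1\quad\text{whenever }s\in\cC\text{ and }\|p-\pi^*(s)\|_1\ge2\kappa,
\end{equation}
and \eqref{eq:main} holds for every such $r$. One may take $r=\min\{B,\mu\kappa\}$ if $\mu>0$, and $r=\min\{B,g/2\}$ if $h\equiv0$.
\end{theorem}

\begin{proof}
The existence of $r$ follows from compactness. If $\mu>0$, then $\Gamma_s$ is $\mu$-strongly convex in $\ell_1$ by Pinsker's inequality, so $\Gamma_s(p)\ge\frac\mu2\|p-\pi^*(s)\|_1^2$. If $h\equiv0$, then $\pi^*(s)$ is a point mass and $\Gamma_s(p)\ge\frac g2\|p-\pi^*(s)\|_1$. This justifies both choices of $r$.

For $s\in\cC$, split $\xi_k(s)=\xi_k^{\rm in}(s)+\xi_k^{\rm out}(s)$ according to whether the next state lies in $\cC$. The entries of $\xi_k^{\rm in}(s)$ lie in $[0,\gamma\cE_k]$. The vector $\xi_k^{\rm out}(s)$ is nonnegative and nonincreasing in $k$, and it is orthogonal to $\pi^*(s)$ because $\cC$ is closed. Define
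\[
\ell_k(s)=\Gamma_s(\pi_k(s))+\ip{\xi_k^{\rm out}(s)}{\pi_k(s)},\qquad Z_k(s)=\tfrac12\ell_k(s)+y_k(s).
\]
By \eqref{eq:bellman}, $\ell_k(s)\le e_k(s)\le\ell_k(s)+\gamma\cE_k$. Thus $Z_0\le B$ and $\cE_k\le H\max_\cC\ell_k$, which gives condition (i) of Lemma \ref{lem:transfer}. Condition (ii) follows from the monotonicity of $\xi_k^{\rm out}$.

For (iii), let $s=s_k\in\cC$, $p^+=\pi_{k+1}(s)$ and $d=\|p^+-\pi^*(s)\|_1$. Taking $p=\pi^*(s)$ in \eqref{eq:three} gives
\[
\ell_{k+1}(s)+y_{k+1}(s)\le\alpha y_k(s)+\ip{\xi_k^{\rm in}(s)}{\pi^*(s)-p^+}\le\alpha y_k(s)+\tfrac12\cE_kd .
\]
Since $\ell_{k+1}(s)\ge\Gamma_s(p^+)$, we obtain
\[
Z_{k+1}(s)\le\alpha Z_k(s)+\tfrac12\big[\cE_kd-\Gamma_s(p^+)\big].
\]
The last term is always at most $\cE_k$, and it is at most $\kappa\cE_k$ if $d\le2\kappa$. If $d\ge2\kappa$ and $\cE_k\le r$, it is nonpositive by \eqref{eq:radius}. So (iii) holds, and Lemma \ref{lem:transfer} applies.
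\end{proof}

Here $\theta$ and $r$ belong to the analysis only. In particular, $\limsup_k(\EE\cE_k)^{1/k}\le1-(1-\alpha)\rd$. For $\mu>0$ and a constant stepsize $\eta\ge1/\mu$, we can take $\alpha=\theta=1/2$ and $r=\mu\kappa\le B$. Then $\EE\cE_k\le\epsilon$ as soon as
\[
k\ge8\cT\log\frac{64HB}{\mu\rd}+\frac4{\rd}\log\frac{64H|\cC|B}{\rd\epsilon}.
\]
As $|\cC|\le1/\rd\le\cT$, this is the complexity announced in the introduction.

\subsubsection{General Convex Regularizers}

With several optimal policies, the iterates need not approach the chosen $\pi^*$. We then compare with all $p\in\Delta_\cA$ at once, at the price of a smaller stepsize ratio. Define
\[
\phi_s(\xi)=\min_{p\in\Delta_\cA}\{\Gamma_s(p)+\ip{\xi}{p}\}.
\]
This function is concave, nondecreasing and $1$-Lipschitz in the sup norm, with $\phi_s(0)=0$. Condition \eqref{eq:radius2} below is a form of the semismoothness of convex functions \cite{Mif}.

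\begin{theorem}[$\mu\ge0$, discount-free rate]\label{thm:ties}
Let $\cC=\cS$. Fix $\alpha,\theta\in(0,1)$, define $\kappa$ by \eqref{eq:param} with $\beta=1-\alpha$, and suppose the stepsizes have the smaller ratio $\alpha'=\alpha\kappa/8$. Then there is $r\in(0,B]$ such that
\begin{equation}\label{eq:radius2}
2\phi_s(\xi)-\phi_s(2\xi)\le\kappa t\quad\text{for all }s\in\cS,\ t\in[0,r],\ \xi\in[0,t]^{\cA},
\end{equation}
and \eqref{eq:main} holds for every such $r$. If $h\equiv0$, one may take $r=\min\{B,g/2\}$.
\end{theorem}

\begin{proof}
The functions $v\mapsto\phi_s(tv)/t$ are $1$-Lipschitz on $[0,1]^\cA$ and bounded by one. By concavity they converge pointwise as $t\downarrow0$, and hence uniformly. So $\phi_s(tv)/t-\phi_s(2tv)/(2t)\to0$ uniformly, and $r$ exists. If $h\equiv0$ and $2t\le g$, the minima defining $\phi_s(\xi)$ and $\phi_s(2\xi)$ are attained at optimal actions. In that case $\phi_s(2\xi)=2\phi_s(\xi)$.

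Define
\[
Y_k(s)=\max_{p}\{y_k(s,p)-2\Gamma_s(p)\},\qquad Z_k(s)=\tfrac12\Gamma_s(\pi_k(s))+\tfrac\kappa4Y_k(s).
\]
The choice $p=\pi^*(s)$ shows that $Y_k\ge0$. Condition (i) of Lemma \ref{lem:transfer} follows from \eqref{eq:bellman} as before, and (ii) holds with equality.

For (iii), let $s=s_k$, $p^+=\pi_{k+1}(s)$ and $\xi=\xi_k(s)\in[0,\cE_k]^\cA$. Inequality \eqref{eq:three} holds with $\alpha'$ in place of $\alpha$. It gives $y_{k+1}(s,p)\le\Gamma_s(p)+\cE_k+\alpha'y_k(s,p)$ for all $p$. Subtracting $2\Gamma_s(p)$ and using $2\alpha'\le1$, we get
\begin{equation}\label{eq:Y}
Y_{k+1}(s)\le\alpha'Y_k(s)+\cE_k .
\end{equation}
Next let $p$ attain $\phi_s(\xi)$. Then $\Gamma_s(p)\le\phi_s(\xi)\le\cE_k$, so $y_k(s,p)\le Y_k(s)+2\cE_k$. Therefore \eqref{eq:three} gives
\[
\Gamma_s(p^+)+\ip{\xi}{p^+}\le\phi_s(\xi)+\alpha'(Y_k(s)+2\cE_k).
\]
Subtract the inequality $\frac12\Gamma_s(p^+)+\ip{\xi}{p^+}\ge\frac12\phi_s(2\xi)$, and add $\kappa/4$ times \eqref{eq:Y}. This yields
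\[
Z_{k+1}(s)\le\alpha'\big(1+\tfrac\kappa4\big)Y_k(s)+\big(2\alpha'+\tfrac\kappa4\big)\cE_k+\tfrac12\big[2\phi_s(\xi)-\phi_s(2\xi)\big].
\]
The first term is at most $\alpha\frac\kappa4Y_k(s)\le\alpha Z_k(s)$, and the second is at most $\frac\kappa2\cE_k$. The third is at most $\frac\kappa2\cE_k$ if $\cE_k\le r$, and at most $\frac12\phi_s(\xi)\le\cE_k$ in any case. So (iii) holds. The stepsizes also have ratio $\alpha$, and Lemma \ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Uniform and On-policy Sampling}

For uniform sampling, $\cT=|\cS|H$ and Theorem \ref{thm:global} has the same order as \eqref{eq:old}. The discount-free rate still applies, and it holds in the sup norm.

\begin{corollary}[Uniform sampling]\label{cor:unif}
Let $n=|\cS|$ and $\rho_k=\mathrm{Unif}(\cS)$. Then
\[
\EE\|V^{\pi_k}-V^*\|_\infty\le64n^2HB\Big(1-\frac1{4n}\Big)^{k-8nH\log(4B/r)}
\]
in each of the following cases.

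\underline{I}. $\mu>0$, $\eta_k=\eta\ge1/\mu$, and $r=\mu/(16nH)$.

\underline{II}. $\mu\ge0$, $\eta_k=\eta_0(256nH)^{n_k}$, and $r$ is as in Theorem \ref{thm:ties}.
\end{corollary}

\begin{proof}
Use Theorems \ref{thm:unique} and \ref{thm:ties} with $\cC=\cS$ and $\alpha=\theta=1/2$, so that $\kappa=1/(16nH)$.
\end{proof}

Table \ref{tab} collects the iteration complexities. The work per iteration is the same as in \cite{LLZ}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Setting & Lan, Li and Zhao \cite{LLZ} & This paper\\
\hline
$\mu\ge0$ & $\frac H{\rd}\log\frac1\epsilon$ & $\cT\log\frac1\epsilon$\\
$\mu>0$ & $\frac H{\rd}\log\frac1\epsilon$ & $\cT\log\frac H{\mu\rd}+\frac1{\rd}\log\frac1\epsilon$\\
$\mu>0$, uniform sampling & $nH\log\frac1\epsilon$ & $nH\log\frac{nH}\mu+n\log\frac1\epsilon$\\
$h\equiv0$, uniform sampling & $nH\log\frac1\epsilon$ & $nH\log\frac1g+n\log\frac{nH}\epsilon$\\
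\hline
\end{tabular}
\caption{Iterations to reach expected gap $\epsilon$. Constants, and the initial gap inside logarithms, are omitted. The first row applies in all four settings.}\label{tab}
\end{table}

For on-policy sampling, \cite{LLZ} assumes that $\rho_k\ge\varrho>0$ on $\mathrm{supp}(\nu^*)$, and uses stepsizes that depend on the ratios $\rho_{k-1}/\rho_k$. That assumption provides a floor. Theorems \ref{thm:global} and \ref{thm:unique} therefore apply with $\rd=\varrho$, using for instance $\eta_k=\eta_02^{n_k}$. Convergence without a rate needs no floor. On any run that updates each state of $\cC$ infinitely often, $T$ is almost surely finite, so $\cE_k\to0$ by Lemma \ref{lem:path}.

\section{Lower Bounds for Block Methods}\label{sec:lower}

A \emph{block method} starts from the uniform policy and, at iteration $k$, changes the policy only at $s_k$. It may do so in any way, with full knowledge of the MDP. We call it \emph{safe} if $V^{\pi_k}\le V^{\pi_0}$ for all $k$. BPMD is safe for all stepsizes, since the proof of monotonicity in Lemma \ref{lem:step} does not use their ratio.

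\begin{proposition}\label{prop:unsampled}
Under static sampling from $\rho$, every block method on every MDP satisfies
$\EE\,e_k(s)\ge(1-\rho(s))^k\,\Gamma_s(\pi_0(s))$.
\end{proposition}

\begin{proof}
With probability $(1-\rho(s))^k$, state $s$ has not been drawn. In that event $\pi_k(s)=\pi_0(s)$, and \eqref{eq:bellman} gives $e_k(s)\ge\Gamma_s(\pi_0(s))$.
\end{proof}

Thus the factor $1-\rd$, which \eqref{eq:main} approaches as $\alpha,\theta\to0$, cannot be improved on any instance where $\pi_0$ is suboptimal at a least sampled state of $\cC$.

To show that the traversal time is also needed, we use the following instance. Let $\gamma\ge1/2$, let $m\ge H$ be an integer, and put
\[
\zeta=\gamma^{2m}/6,\qquad|\cA|=\lceil4H^5/\zeta\rceil,\qquad \mu_m=\zeta/(H\log|\cA|).
\]
Take $h_s(p)=\mu D(p,\pi_0(s))$ with $0\le\mu\le\mu_m$. Choose distinct states $x_0,\dots,x_{2m}$, and let $x_{-1}=x_{2m}$. We describe the costs through the rewards $1-c\in[0,1]$. At $x_i$, one action, called \emph{go}, moves to $x_{i-1}$. Its reward is $1$ if $i=0$ and $0$ otherwise. Every other action stays at $x_i$ and has reward $\zeta/H$. States off the cycle move to $x_0$ with reward $0$ under all actions.

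\begin{lemma}\label{lem:cycle}
This instance has $\|e_0\|_\infty\le2$. For any safe block method, if $(x_0,\dots,x_i)$ is not a subsequence of $(s_0,\dots,s_{k-1})$, then
\[
e_k(x_j)\ge\gamma^j/2\qquad(i\le j\le2m).
\]
If $\mu=0$, then go is the unique optimal action on the cycle, $g\ge5\zeta/H$, and $\nu^*$ is uniform on the cycle. In this case $f(\pi_k)-f(\pi^*)\ge\gamma^{2m}/4$ unless $(x_0,\dots,x_m)$ is a subsequence of $(s_0,\dots,s_{k-1})$.
\end{lemma}

\begin{proof}
Let $U^\pi=H-V^\pi$ be the discounted reward net of regularization. Then $U^\pi\le H$ and $U^{\pi_0}\ge0$. Unit rewards are at least $2m+1$ steps apart, so $U^{\pi^*}\le\zeta+1/(1-\gamma^{2m+1})\le2$. This bounds $e_0$.

For a policy $\pi$, let $p_i$ be the probability of go at $x_i$, and let $F_i=\one_{\{i=0\}}+\gamma U^\pi(x_{i-1})\le H$. The Bellman equation reads
\begin{equation}\label{eq:cycle}
U^\pi(x_i)-\zeta=\frac{p_i(F_i-\zeta)-h_{x_i}(\pi(x_i))}{1-\gamma+\gamma p_i},
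\end{equation}
and the denominator lies in $[1/H,1]$. In particular, $U^{\pi_0}(x_i)-\zeta\ge-H\zeta/|\cA|$.

Call $x_i$ \emph{idle} if $p_i\le\zeta/(2H^3)$. All cycle states are idle under $\pi_0$. By \eqref{eq:cycle}, an idle state has $U^\pi(x_i)\le\zeta+\zeta/(2H)$. Suppose that $U^\pi\ge U^{\pi_0}$, $i\ge1$, and $x_{i-1}$ is idle. Then $F_i-\zeta\le-\zeta/(2H)$, and hence
\[
-H\zeta/|\cA|\le U^\pi(x_i)-\zeta\le-p_i\zeta/(2H).
\]
It follows that $p_i\le2H^2/|\cA|\le\zeta/(2H^3)$, so $x_i$ is idle too.

Let $t_i$ be the first $k$ for which $x_i$ is not idle under $\pi_k$. If $t_i$ is finite, then $s_{t_i-1}=x_i$. For $i\ge1$, the previous paragraph gives $t_{i-1}\le t_i$, and the inequality is strict because one iteration changes one state. So if $x_j$ is not idle under $\pi_k$, then $(x_0,\dots,x_j)$ is a subsequence of $(s_0,\dots,s_{k-1})$. If $x_j$ is idle, then $U^{\pi_k}(x_j)\le2\zeta$, whereas always going earns at least $\gamma^j-H\mu\log|\cA|\ge\gamma^j-\zeta$. Hence $e_k(x_j)\ge\gamma^j-3\zeta\ge\gamma^j/2$.

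If $\mu=0$, always going has value $U(x_i)\ge6\zeta$. Staying once loses $(U(x_i)-\zeta)/H\ge5\zeta/H$, which proves the claims on $\pi^*$, $g$ and $\nu^*$. The last claim follows because $x_m,\dots,x_{2m}$ carry more than half the mass of $\nu^*$.
\end{proof}

A suitable ordering of the cycle now matches Theorem \ref{thm:global} for any given sampling distribution.

\begin{theorem}[Every static sampling distribution]\label{thm:lower}
Let $\gamma\ge1/2$, let $m\ge H$ be an integer, and let $\epsilon=\gamma^{2m}/20$. Let $\rho$ be any distribution on $\cS$, and let $\cC$ be any set of $2m+1$ states in its support. There is an MDP with $h\equiv0$, $\|e_0\|_\infty\le2$ and $\mathrm{supp}(\nu^*)=\cC$ on which every safe block method with static sampling from $\rho$ has
\[
\EE[f(\pi_k)-f(\pi^*)]\ge\epsilon\qquad\text{for all }k\le\frac{\cT}{16}\log\frac1{20\epsilon}.
\]
\end{theorem}

\begin{proof}
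Let $w=1/\rho$, and let $\bar w$ be its mean over $\cC$. We order $\cC$ greedily, writing $\sigma_i=\sum_{j\le i}(w(x_j)-\bar w)$. Start with a state $x_0$ such that $w(x_0)=1/\rd$. If $\sigma_i>0$, choose an unused state with $w<\bar w$ as $x_{i+1}$. Otherwise choose one with $w\ge\bar w$. Such a state exists because the unused deviations sum to $-\sigma_i$.

By induction, $-\bar w\le\sigma_i\le1/\rd-\bar w$. Since $\sigma_{2m}=0$, the sum of $w-\bar w$ over any run of consecutive cycle states is a difference of two of the $\sigma_i$. It is therefore at most $1/\rd$. Consequently the instance of Lemma \ref{lem:cycle}, with this order and $\mu=0$, has $\cT\le H\bar w+1/\rd$. Also $\log(1/(20\epsilon))=2m\log(1/\gamma)\le4m/H$. Each $k$ in the stated range thus satisfies
\[
k\le m\bar w/2\qquad\text{or}\qquad k\le m/(2H\rd).
\]

In the first case, consider the time until $(x_0,\dots,x_m)$ appears as a subsequence. It is a sum of independent geometric variables, with mean $\Lambda=(m+1)\bar w+\sigma_m\ge m\bar w$ and variance at most $\Lambda^2$. By Cantelli's inequality it exceeds $\Lambda/2\ge k$ with probability at least $1/5$. Lemma \ref{lem:cycle} gives an expected gap of at least $\gamma^{2m}/20$.

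In the second case, $x_0$ has not been drawn with probability $(1-\rd)^k\ge e^{-2\rd k}\ge e^{-m/H}\ge\gamma^m$, where we used $\rd\le1/2$. In that event $e_k(x_j)\ge\gamma^m/2$ for all $j\le m$. The expected gap is then at least $\gamma^{2m}/4$.
\end{proof}

In this instance $r=\epsilon/H$ satisfies \eqref{eq:radius}. For $\epsilon\le1/H$, the lower bound is therefore of order $\cT\log(1/r)$, which is the order of the burn-in $k_0$.

Time-varying or correlated sampling does not help in the worst case. Call a schedule \emph{prescribed} if the law of $(s_0,s_1,\dots)$ is fixed before the MDP is chosen. This includes cyclic sweeps, random reshuffling, and hybrid schemes with a fixed switching time.

\begin{theorem}[Every prescribed schedule]\label{thm:prescribed}
Let $\gamma\ge1/2$, let $m\ge H$ be an integer, and let $n=|\cS|\ge2m+1$ and $0\le\mu\le\mu_m$. For every prescribed schedule there is a placement of the cycle such that every safe block method has $\EE\|e_k\|_\infty\ge\gamma^{2m}/8$ for all $k\le mn/11$. If $\mu=0$, the same bound holds for $\EE[f(\pi_k)-f(\pi^*)]$.
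\end{theorem}

\begin{proof}
Let $k=\lfloor mn/11\rfloor$, and draw the distinct states $x_0,\dots,x_{2m}$ uniformly at random. A fixed sequence of length $k$ contains $(x_0,\dots,x_m)$ as a subsequence with probability at most
\begin{equation}\label{eq:count}
\binom{k}{m+1}(n-m)^{-(m+1)}\le\Big(\frac{2ek}{(m+1)n}\Big)^{m+1}\le\frac12 .
\end{equation}
By averaging, there is a placement for which the first $k$ sampled states fail to contain this subsequence with probability at least $1/2$. Lemma \ref{lem:cycle} then applies at all times up to $k$.
\end{proof}

For uniform sampling, take $\mu=\mu_m$ and $m\ge H\log(nH)$, so that $\log(nH/\mu)=\Theta(m/H)$. Lemma \ref{lem:cycle} with $i=0$ also gives $\EE\|e_k\|_\infty\ge\frac12(1-1/n)^k$. On this one instance, reaching any expected sup-norm error $\epsilon<\gamma^{2m}/8$ therefore takes
\[
\Omega\Big(nH\log\frac{nH}{\mu}+n\log\frac1\epsilon\Big)
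\]
iterations. This matches Corollary \ref{cor:unif}.I up to an absolute constant.

\section{Optimal Instance-dependent Sampling}\label{sec:inst}

At moderate accuracy, states of small $\nu^*$-mass can be sampled rarely or not at all. For $h\equiv0$, costs in $[0,\bar c]$ and any set $\cH$ of sampled states, the bound of \cite[Section 3]{LLZ} has the form
\begin{equation}\label{eq:oldadapt}
\cO\big((1-\rho_\cH/H)^k\big)+2\bar cH^2\,\nu^*(\cS\setminus\cH),\qquad \rho_\cH=\min_{s\in\cH}\rho(s).
\end{equation}
It treats the states outside $\cH$ as if they were never updated. The pathwise bound lets us count their updates as well.

\subsection{Convergence without Exploratory Sampling}

\begin{theorem}[Adaptive convergence]\label{thm:adapt}
Let $\mu\ge0$, let $\rho\ge0$ be any floor, and let the stepsizes have ratio $\alpha<1$. For every nonempty $\cH\subseteq\cS$ and every $k\ge1$,
\[
\EE[f(\pi_k)-f(\pi^*)]\le B\Big(1-\frac{\beta\rho_\cH}{H}\Big)^{\lfloor k/2\rfloor}+BH\sum_{s\notin\cH}\nu^*(s)\min\Big\{1,\frac2{\beta\rho(s)k}\Big\}.
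\]
\end{theorem}

\begin{proof}
Draw $X_0$ from $\nu^*$, so that every $X_t$ has law $\nu^*$. Let $T'$ be the sum of the $G_t$ over $t\le\tau$ with $X_t\in\cH$, and let $T''$ be the sum over the remaining $t\le\tau$. By Lemmas \ref{lem:path} and \ref{lem:wait}(a), the expected gap is at most $B\,[\PP(T'>k/2)+\PP(T''>k/2)]$.

The variable $T'$ is dominated by a sum of $\tau+1$ independent geometric variables with success probability $\beta\rho_\cH$. That sum is geometric with success probability $\beta\rho_\cH/H$, which gives the first term. For the second, use
\[
\one_{\{T''>k/2\}}\le\sum_{t\le\tau}\one_{\{X_t\notin\cH\}}\min\{1,2G_t/k\}.
\]
Take expectations, using Jensen's inequality for each $G_t$ and $\sum_t\PP(\tau\ge t)=H$.
\end{proof}

\subsection{Polynomial Tails}

Let $\cS=\{1,\dots,n\}$, and suppose that for some $q>1$ and $M\ge1$,
\begin{equation}\label{eq:tail}
\nu^*(i)\le Mi^{-q}\qquad(1\le i\le n).
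\end{equation}
This covers the polynomial-tail example of \cite{LLZ}. For a relative accuracy $\delta\in(0,1)$, put
\[
N=(M/\delta)^{1/(q-1)},\qquad q_1=\min\{1,q-1\},\qquad K=NH^{1/q_1}.
\]
We use \emph{harmonic sampling}, $\rho(i)=1/(iL)$ with $L=\sum_{i\le n}1/i\le1+\log n$. It depends on the ranking of the states, but not on $q$, $M$, $\delta$ or $\gamma$. Even if the ranking is wrong, it has $\rd\ge1/(nL)$.

\begin{corollary}[Harmonic sampling]\label{cor:poly}
Under \eqref{eq:tail}, BPMD with harmonic sampling and stepsize ratio $1/2$ has $\EE[f(\pi_k)-f(\pi^*)]\le\delta B$ whenever
\[
k\ge1+4NL\max\big\{H\log(2/\delta),\ (2HL)^{1/q_1}\big\}.
\]
For fixed $q$, this threshold is $K$ times a factor polylogarithmic in $n/\delta$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:adapt} with $\cH=\{i:i\le N\}$. Since $\rho_\cH\ge1/(NL)$, the first term is at most $\delta B/2$. For the second, use $\min\{1,x\}\le x^{q_1}$, and $i^{q_1-q}\le N^{q_1+1-q}/i$ for $i>N$. These bound it by
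\[
BHM(4L/k)^{q_1}N^{q_1+1-q}L=\delta BHL(4NL/k)^{q_1}\le\delta B/2.\qedhere
\]
\end{proof}

For comparison, let $\nu^*(i)\propto i^{-q}$ with $n$ large. Since $\bar cH\ge\|e_0\|_\infty$, the bound \eqref{eq:oldadapt} can certify a gap of $\delta\|e_0\|_\infty$ only if $\nu^*(\cS\setminus\cH)\le\delta/(2H)$. This forces $|\cH|=\Omega(NH^{1/(q-1)})$. As $\rho_\cH\le1/|\cH|$, its first term then needs $\Omega(NH^{1+1/(q-1)})$ iterations to halve, for every $\rho$. Up to logarithms, Corollary \ref{cor:poly} saves a factor of $H$ when $q\le2$, and of $H^{1/(q-1)}$ when $q>2$.

A large initial stepsize makes $B$ as close to $\|e_0\|_\infty$ as we wish. The next theorem therefore shows that only logarithmic factors remain to be saved.

\begin{theorem}[Optimality for polynomial tails]\label{thm:polylower}
For each $q>1$ there is $c_q>0$ with the following property. Let $\gamma\ge1/2$, $\delta\le2^{-11}$, $c_qN\ge H$ and $n\ge K$. For every prescribed schedule there are an MDP with $h\equiv0$ and a stationary distribution $\nu^*$ of an optimal policy, satisfying \eqref{eq:tail}, such that every safe block method has
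\[
\EE[f(\pi_k)-f(\pi^*)]\ge2\delta\|e_0\|_\infty>0\qquad\text{for all }k\le c_qK.
\]
\end{theorem}

\begin{proof}
In both constructions below, $\nu^*$ puts mass at most $\vartheta/J$ on each of the states $2,\dots,J+1$, and the rest on state $1$. Since $J+1\le2J$, condition \eqref{eq:tail} holds provided
\[
J\le J_\vartheta:=\big(M/(2^q\vartheta)\big)^{1/(q-1)}.
\]
For small enough $c_q$, the assumptions $c_qN\ge H$ and $n\ge K$ ensure that the integers $J$ chosen below satisfy $J\ge J_\vartheta/2$ and $J+2\le n$.

\emph{Case $q\le2$.} Let $\vartheta=128\delta/H$ and $J=\lfloor J_\vartheta\rfloor$, so that $J$ is of order $K$. There are two actions. Under both, state $1$ moves to a uniformly random state of $\{2,\dots,J+1\}$ with probability $\vartheta$, and otherwise stays. From each of those $J$ states, one action returns to state $1$ and the other leads to state $J+2$. States up to $J+1$ have cost $0$. All other states are absorbing, with cost $1$.

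The optimal policy always returns, and has value $0$ on $\{1,\dots,J+1\}$. Its stationary distribution on this set has $\nu^*(1)=1/(1+\vartheta)\ge1/2$, and $0<\|e_0\|_\infty\le H$. If $k\le J/2$, at least half of the $J$ states still use the uniform policy and have value at least $\gamma H/2$. Using $\vartheta\le1/H$ and $\gamma\ge1/2$, we get
\[
V^{\pi_k}(1)\ge\frac{\gamma^2\vartheta H/4}{1-\gamma(1-\vartheta)}\ge\frac{\vartheta H^2}{32}=4\delta H .
\]
The gap is thus at least $2\delta H\ge2\delta\|e_0\|_\infty$.

\emph{Case $q>2$.} Let $\vartheta=2^{11}\delta$ and $m=\lceil H\rceil$. Let $J$ be the largest multiple of $2m+1$ not exceeding $J_\vartheta$, so that $mJ$ is of order $NH=K$. Arrange the states $2,\dots,J+1$, in uniformly random order, into disjoint copies of the cycle of Lemma \ref{lem:cycle} with $\mu=0$. Make all other states absorbing, with reward $0$. Let $\nu^*$ put mass $\vartheta/J$ on each cycle state and $1-\vartheta$ on state $1$.

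Each cycle is a uniformly random tuple of distinct states among $J$. So \eqref{eq:count} applies to it with $n$ replaced by $J$ and $k=\lfloor mJ/11\rfloor$. By averaging, there is an arrangement for which, in expectation, at least half of the cycles do not have their $(x_0,\dots,x_m)$ as a subsequence of the first $k$ sampled states. We have $\gamma^{2m}\ge\gamma^{2H+2}\ge2^{-6}$. By Lemma \ref{lem:cycle}, the expected gap up to time $k$ is therefore at least $\vartheta\gamma^{2m}/8\ge4\delta\ge2\delta\|e_0\|_\infty$.
\end{proof}

\end{document}
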